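# Policy search along unlabeled trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many runs of a good policy are needed to guide policy search, when the runs record states but no actions and a simulator can be restarted from those states. We show that $O(\log|\mathcal H|/\varepsilon)$ runs suffice to come within $\varepsilon$ of that policy, for any finite policy class $\mathcal H$ containing it and any MDP or POMDP. The bound does not depend on the horizon, and the number of simulations is polynomial. In the worst case, revealing the actions would save at most a logarithmic factor. It does matter that the states come linked: given independent samples of each time step's state distribution, every algorithm with a polynomial simulation budget needs $\tilde\Omega(\log|\mathcal H|/\varepsilon^2)$ samples per step.

## 1 Introduction

Policy Search by Dynamic Programming (PSDP) [1] competes with a reference policy when it is told that policy's state distribution at each of $T$ time steps. In practice these base distributions are obtained by recording a controller, as for the walking robot of [1], or a human, as in [13]. Recordings are often much scarcer than simulator time. They also show which state followed which, and PSDP discards this information. How many recordings are needed, and are the links worth anything?

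The analysis in [1] requires accuracy $\varepsilon/T$ at every step. For a per-step class $\Pi$, this takes on the order of $T^2\log|\Pi|/\varepsilon^2$ states per step. Later work with resets has treated unknown rewards [15] and base distributions that merely cover good policies [7, 9]. Methods for imitation from states alone do without resets and rewards, but need a model class [6] or a Bellman-complete discriminator class $\mathcal F$ [14]; the bound in [14] is $\tilde O(T^4|A|\log(|\Pi||\mathcal F|)/\varepsilon^2)$ expert states per step. The horizon-free rate $\log|\mathcal H|/\varepsilon$ is known for behavior cloning of a deterministic expert [4], which needs the actions.

In this paper, we obtain that rate without the actions, using rewards and resets but no model, discriminator or value function class. To our knowledge, no earlier bound for state-only demonstrations and general policy classes is either horizon-free or linear in $1/\varepsilon$. In the setting of [1], the requirement falls from $T^2\log|\Pi|/\varepsilon^2$ to $T\log|\Pi|/\varepsilon$. The method also applies to classes of stationary policies, where $T$ disappears from the bound. Finally, we prove that no algorithm can achieve our rate once the links are cut.

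## 2 Preliminaries

An MDP has a state space $S$, a finite action set $A$, an initial distribution, transition laws $P_{sa}$, and a reward $R:S\to[0,1]$. A policy is a sequence $h=(h_0,\dots,h_{T-1})$ of maps $S\to A$. It induces a law $P_h$ on *trajectories* $\tau=(s_0,\dots,s_{T-1})$, whose marginal at time $t$ is $\mu_{h,t}$. Define

$$Z(\tau)=1+\frac1T\sum_{t=0}^{T-1}R(s_t)\in[1,2],\qquad V(h)=\mathrm E_{\tau\sim P_h}[Z(\tau)]-1 .$$

Thus $V$ is the normalized value used in [1]. The shift by 1 lets us divide by returns.

We search an arbitrary finite class $\mathcal H$ of policies. Examples are a class $\Pi$ of stationary policies, and the class $\Pi^T$ of all sequences of members of $\Pi$. For a distribution $p$ on $\mathcal H$, let $V(p)=\mathrm E_{h\sim p}V(h)$. This is the value of drawing one policy and following it for the whole episode.

The dynamics are unknown. A *rollout* runs the simulator from a fresh initial state, or from any state that the learner has been given or has already met, with the clock set to that state's time (cf. the hybrid resets of [7]). In a POMDP we make the current observation part of the state. The learner can then restart from a state, but sees only its observation and reward, and policies depend only on observations.

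Given a trajectory $\tau$, let $U_t(h)$ be the expected value of $Z$ when we keep $s_0,\dots,s_t$ and let $h$ generate the remaining states. One rollout from $s_t$ gives an unbiased estimate of it in $[1,2]$. We have

$$\mathrm E_{s_0}[U_0(h)]=1+V(h),\qquad U_t(h)=\mathrm E_{s_{t+1}\sim P_{s_th_t(s_t)}}[U_{t+1}(h)],\qquad U_{T-1}(h)=Z(\tau).\tag{1}$$

## 3 The Policy Search Algorithm

We are given independent trajectories $\tau_1,\dots,\tau_m$ from a distribution $D$, which we hope is close to the trajectory law of a good policy. The algorithm walks along each trajectory while maintaining weights on $\mathcal H$.

**Algorithm 1 (Trajectory reweighting)** *Given $\mathcal H$, $\tau_1,\dots,\tau_m$ and $N$, let $p_1$ be uniform on $\mathcal H$. For $i=1,\dots,m$:*

1. *Write $\tau_i=(s_0,\dots,s_{T-1})$ and set $w_0=p_i$.*
2. *For $t=0,\dots,T-2$, and for each nonempty group $\mathcal H_a=\{h:h_t(s_t)=a\}$:*
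   - *Let $\hat X_a$ be the average of $Z$ over $N$ rollouts continuing $s_0,\dots,s_t$.*
   - *Let $\hat Y_a$ be the average of $Z$ over $N$ rollouts continuing $s_0,\dots,s_{t+1}$.*
   - *In both cases, each rollout follows a fresh policy drawn from $\mathcal H_a$ with probability proportional to $w_t$.*
   - *Set $w_{t+1}(h)=w_t(h)\,\hat X_a/\hat Y_a$ for all $h\in\mathcal H_a$.*
3. *Normalize $w_{T-1}$ to a distribution $b_i$. Set $\alpha_i=Z(\tau_i)/4$ and $p_{i+1}=(1-\alpha_i)p_i+\alpha_ib_i$.*

*Output $\bar p=\frac1m\sum_{i=1}^m p_i$.*

The algorithm makes no attempt to identify the missing actions, which may be impossible. It asks whether a group is better off when handed the recorded next state than when left to act for itself. If so, the group is marked down by exactly the factor it gained. A group that agrees with the demonstrator gains nothing on average, since it could have produced the transition itself.

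Ratios of look-ahead values are familiar from particle filtering [12]. Step 3 has the form of the soft-Bayes update [11], with a reward weighting in the spirit of [3]. The new ingredient is the grouped ratio in step 2. It yields an inequality for a whole trajectory, so that we need not sum $T$ statistical errors.

**Theorem 1 (Performance Guarantee)** *Let $N\ge T$ and fix $\pi_{\rm ref}\in\mathcal H$. Algorithm 1 makes at most $2mT|A|N$ rollouts, and with probability at least $1-\delta$,*

$$V(\bar p)\ \ge\ V(\pi_{\rm ref})-\frac{4\ln(|\mathcal H|/\delta)}{m}-\frac{2T}{N}-4\,\|D-P_{\pi_{\rm ref}}\|_1 .$$

**Proof.** The rollout count is immediate. Consider one iteration, condition on the earlier ones, and drop the index $i$. All weights are positive. We first show that if $\tau\sim P_{\pi_{\rm ref}}$, then

$$\mathrm E\left[Z(\tau)\,\frac{p(\pi_{\rm ref})}{b(\pi_{\rm ref})}\right]\le e^{T/(2N)}\,(1+V(p)).\tag{2}$$

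Define

$$\Psi_t=\frac{\sum_h w_t(h)U_t(h)}{w_t(\pi_{\rm ref})}.$$

By (1), $\mathrm E\Psi_0=(1+V(p))/p(\pi_{\rm ref})$ and $\Psi_{T-1}=Z(\tau)/b(\pi_{\rm ref})$.

Condition on $s_0,\dots,s_t$ and on the rollouts made before step $t$. These determine $w_t$ and the groups. Let $W_a$ be the total weight of $\mathcal H_a$. Let $X_a$ and $Y_a$ be the $w_t$-weighted averages of $U_t$ and $U_{t+1}$ over $\mathcal H_a$. Let $c$ be the action of $\pi_{\rm ref}$ at this step. Then

$$w_t(\pi_{\rm ref})\Psi_t=\sum_aW_aX_a,\qquad 
w_t(\pi_{\rm ref})\Psi_{t+1}=\sum_aW_aY_a\,\frac{\hat X_a}{\hat Y_a}\,\frac{\hat Y_c}{\hat X_c}.\tag{3}$$

Condition also on $s_{t+1}$. The estimates are now independent and unbiased, lie in $[1,2]$, and have variance at most $1/(4N)$. Any such estimate $\hat x$ with mean $x$ satisfies

$$\mathrm E\,\frac{x}{\hat x}=\mathrm E\left[1-\frac{\hat x-x}{x}+\frac{(\hat x-x)^2}{x\hat x}\right]\le\kappa,\qquad\text{where }\kappa=1+\frac1{4N}.$$

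Hence each term with $a\ne c$ in the second sum of (3) has expectation at most $\kappa^2W_aX_a\cdot Y_c/X_c$. The term $a=c$ equals $W_cY_c=W_cX_c\cdot Y_c/X_c$. So the conditional expectation of $\Psi_{t+1}$ is at most $\kappa^2\Psi_t\,Y_c/X_c$.

Now average over $s_{t+1}\sim P_{s_tc}$. Every policy in $\mathcal H_c$ takes action $c$, so (1) gives $\mathrm E\,Y_c=X_c$. Therefore $\mathrm E\Psi_{t+1}\le\kappa^2\,\mathrm E\Psi_t$. Since $\kappa^{2T}\le e^{T/(2N)}$, this proves (2).

Next let $\rho_i=p_i(\pi_{\rm ref})/p_{i+1}(\pi_{\rm ref})$. Convexity of $1/x$ gives

$$\rho_i\le 1-\alpha_i+\alpha_i\,\frac{p_i(\pi_{\rm ref})}{b_i(\pi_{\rm ref})}.\tag{4}$$

Write $\mathrm E_i$ for expectation given the earlier iterations. If $\tau_i\sim P_{\pi_{\rm ref}}$, then (2), (4) and $e^{T/(2N)}\le1+T/N$ yield

$$\mathrm E_i\,\rho_i\le1-\tfrac14\left(V(\pi_{\rm ref})-V(p_i)-2T/N\right).$$

Because $\alpha_i\le1/2$, we always have $|\rho_i-1|\le1$. Drawing $\tau_i$ from $D$ instead therefore changes this expectation by at most $\|D-P_{\pi_{\rm ref}}\|_1$. So in the actual run $\mathrm E_i\,\rho_i\le e^{-g_i/4}$, where

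$$g_i=V(\pi_{\rm ref})-V(p_i)-2T/N-4\|D-P_{\pi_{\rm ref}}\|_1$$

is determined by the earlier iterations. It follows that $\mathrm E\prod_i\rho_ie^{g_i/4}\le1$.

The product $\prod_i\rho_i=p_1(\pi_{\rm ref})/p_{m+1}(\pi_{\rm ref})$ is at least $1/|\mathcal H|$. Thus $\mathrm E\exp(\sum_ig_i/4)\le|\mathcal H|$. By Markov's inequality, $\sum_ig_i\le4\ln(|\mathcal H|/\delta)$ with probability at least $1-\delta$. Dividing by $m$ completes the proof. $\square$

When $D=P_{\pi_{\rm ref}}$, accuracy $\varepsilon$ thus costs

$$m=\left\lceil\frac{8\ln(|\mathcal H|/\delta)}{\varepsilon}\right\rceil\text{ trajectories}\qquad\text{and}\qquad O\!\left(\frac{|A|T^2\ln(|\mathcal H|/\delta)}{\varepsilon^2}\right)\text{ rollouts.}$$

The reference policy need not be optimal in any sense. For $\mathcal H=\Pi^T$ the rollout count is of order $|A|T^3\log|\Pi|/\varepsilon^2$, as it is for sampled PSDP. The mismatch term carries no factor of $T$. It compares whole trajectories, however, so it is in general incomparable with the term $Td_{\rm var}$ of [1].

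A single member of $\mathcal H$ can be extracted with no further trajectories. Since values lie in $[0,1]$, a draw $h\sim\bar p$ has $V(h)\ge V(\bar p)-\varepsilon$ with probability at least $\varepsilon$. We draw $K=\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ policies, evaluate each with $O(\varepsilon^{-2}\ln(K/\delta))$ rollouts, and keep the best. This loses $O(\varepsilon)$, except with probability $2\delta$.

## 4 Instantiations

For a general class, Algorithm 1 stores $|\mathcal H|$ weights. We now give two computationally efficient cases, and then treat infinite and stochastic classes. Throughout this section the data come from $\pi_{\rm ref}$ itself.

### 4.1 Discrete observation POMDPs

Let $\mathcal O$ be a finite set of observations. Finding the best stationary deterministic memoryless policy, a map $\mathcal O\to A$, is NP-hard [10]. PSDP avoids this class by letting the map change with time. With trajectories we can stay inside it.

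**Proposition 1 (Stationary memoryless policies)** *Let $\pi_{\rm ref}:\mathcal O\to A$. From $O((|\mathcal O|\ln|A|+\ln(1/\delta))/\varepsilon)$ trajectories one can find, with probability at least $1-\delta$, a map $\pi:\mathcal O\to A$ with $V(\pi)\ge V(\pi_{\rm ref})-\varepsilon$. The number of simulator steps and elementary real operations is polynomial in $|\mathcal O|$, $|A|$, $T$, $1/\varepsilon$ and $\ln(1/\delta)$, and independent of $S$.*

**Proof.** Replace the update in step 3 by $p_{i+1}\propto p_i^{1-\alpha_i}b_i^{\alpha_i}$. By the weighted AM–GM inequality, the normalizer is at most 1. So $\rho_i\le(p_i(\pi_{\rm ref})/b_i(\pi_{\rm ref}))^{\alpha_i}$, and AM–GM again gives (4). The bound $|\rho_i-1|\le1$ was used only for the mismatch term, so Theorem 1 remains valid for $D=P_{\pi_{\rm ref}}$.

The uniform distribution on $A^{\mathcal O}$ is a product over observations. Step 2 multiplies it by a function of one coordinate, namely the action assigned to the current observation. Geometric averaging also preserves products. Hence every weight vector is stored in $|\mathcal O||A|$ numbers, and sampling from a group amounts to fixing one coordinate. Finally, extract one policy as in Section 3 and rescale $\varepsilon$ and $\delta$. $\square$

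### 4.2 Non-stationary policies by supervised learning

A virtue of PSDP is that each step is one call to a cost-sensitive classifier. For $\Pi^T$ we can keep this structure, and links between adjacent states are all we need.

Suppose that for each $t$ we have $m$ pairs $(s,s')$ distributed as $(s_t,s_{t+1})$ under $\pi_{\rm ref}$, with all pairs independent.

**Algorithm 2 (PSDP with linked pairs)** *Choose $\pi_{T-1}\in\Pi$ arbitrarily. For $t=T-2,\dots,0$:*

1. *For each pair $(s,s')$, estimate the normalized reward that $\pi_{t+1},\dots,\pi_{T-1}$ collect from time $t+1$ on. Let $\hat q_a$ be the estimate after taking action $a$ in $s$, and $\hat v$ the estimate when starting in $s'$. Use $N$ rollouts for each estimate.*
2. *Let $\pi_t\in\Pi$ minimize the sum over pairs of $(1+\hat v-\hat q_{\pi(s)})^2$.*

Up to a term that does not depend on $\pi$, this cost is $-2\hat q_{\pi(s)}+(\hat q_{\pi(s)}-\hat v)^2$. The first part is the objective of PSDP. The second penalizes actions that fail to explain the recorded next state. It will cancel the variance of the first part, as in fast-rate analyses of least squares [8].

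**Proposition 2 (Linked pairs)** *With probability at least $1-\delta$, Algorithm 2 returns $\pi\in\Pi^T$ with*

$$V(\pi)\ge V(\pi_{\rm ref})-\frac{8T\ln(T|\Pi|/\delta)}{m}-\frac TN .$$

**Proof.** Fix $t$ and condition on the later policies, which are independent of the pairs for time $t$. Put $q_a(s)=\mathrm E[\hat q_a\mid s]$ and $c=\pi_{{\rm ref},t}(s)$. Given $s$, the estimates are independent, and $\mathrm E[\hat v\mid s]=q_c(s)$.

Fix a candidate $\pi'\in\Pi$ and write $a=\pi'(s)$. Define

$$\Delta=q_c(s)-q_a(s),\qquad L=(1+\hat v-\hat q_a)^2-(1+\hat v-\hat q_c)^2 .$$

Each $\hat q_a$ has conditional variance at most $1/(4N)$, and $|L|\le4|\hat q_c-\hat q_a|\le4$. Therefore

$$\mathrm EL\ge2\,\mathrm E\Delta+\mathrm E\Delta^2-\frac1{4N},\qquad \mathrm EL^2\le16\left(\mathrm E\Delta^2+\frac1{2N}\right).$$

Apply $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, with $y=L/16$. The terms in $\mathrm E\Delta^2$ cancel, leaving

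$$\mathrm Ee^{-L/16}\le\exp\left(-(\mathrm E\Delta-1/N)/8\right).$$

The candidate can be chosen only if its $m$ values of $L$ have a nonpositive sum. This has probability at most $\exp(-m(\mathrm E\Delta-1/N)/8)$. By a union bound, with probability at least $1-\delta$ the candidate chosen at every step has $\mathrm E\Delta\le8\ln(T|\Pi|/\delta)/m+1/N$.

For the chosen candidate, $\mathrm E\Delta$ is the value of switching from $\pi_{\rm ref}$ to $\pi$ at time $t+1$, minus the value of switching at time $t$. As in [5, 1], these differences sum to $V(\pi_{\rm ref})-V(\pi)$. $\square$

### 4.3 Linear policy MDPs

Consider two actions and the stationary policies that threshold $\theta^\top\phi(s)$ at zero, with $\theta\in\mathbb R^n$. This class is infinite, but unlabeled trajectories suffice to make it finite.

**Proposition 3 (Linear policies)** *Let $\Pi$ be this class, or any suitably measurable two-action class of VC dimension at most $n$, and let $\pi_{\rm ref}\in\Pi$. Then $O((n\ln(T/\varepsilon)+\ln(1/\delta))/\varepsilon)$ trajectories and polynomially many rollouts suffice to find, with probability at least $1-\delta$, a stationary $\pi\in\Pi$ with $V(\pi)\ge V(\pi_{\rm ref})-\varepsilon$.*

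**Proof.** Set aside $m_0\ge n$ trajectories. Let $\mathcal H$ contain one policy for each labeling that $\Pi$ induces on their states. By Sauer's lemma, $|\mathcal H|\le(em_0T/n)^n$.

For $\pi\in\Pi$, let $E_\pi$ be the set of trajectories containing a state where $\pi$ and $\pi_{\rm ref}$ disagree. These sets cut out at most $\Gamma=(2em_0T/n)^n$ subsets of any $2m_0$ trajectories. The $\varepsilon$-net theorem [2] states that, for $m_0\ge8/\varepsilon$, the sample meets every such set of probability above $\varepsilon$, except with probability $2\Gamma\,2^{-\varepsilon m_0/2}$. This is at most $\delta$ for some $m_0$ of the stated order.

Some $\pi^\circ\in\mathcal H$ agrees with $\pi_{\rm ref}$ on the whole sample, so outside that event $P_{\pi_{\rm ref}}(E_{\pi^\circ})\le\varepsilon$. Couple the two policies until their first disagreement. This gives $\|P_{\pi^\circ}-P_{\pi_{\rm ref}}\|_1\le2\varepsilon$ and $V(\pi^\circ)\ge V(\pi_{\rm ref})-\varepsilon$. Apply Theorem 1 to fresh trajectories with $\pi^\circ$ as the reference, extract one policy, and rescale $\varepsilon$ and $\delta$. $\square$

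### 4.4 Stochastic policies

The number of trajectories in Theorem 1 does not depend on $|A|$, so we may treat action distributions as actions.

Given a finite class of stochastic policies, round every action distribution to one whose entries are multiples of $1/K$, with $K=\lceil|A|T/\varepsilon\rceil$. Each distribution moves by at most $\varepsilon/T$ in $\ell_1$, so each trajectory law moves by at most $\varepsilon$. The rounded policies are deterministic over a set of at most $(K+1)^{|A|-1}$ new actions, and Theorem 1 applies with mismatch at most $\varepsilon$.

Thus $O(\ln(|\mathcal H|/\delta)/\varepsilon)$ trajectories suffice for a stochastic reference as well. The rollout count is polynomial for each fixed $|A|$. Behavior cloning, which has the actions but uses no rewards or simulator, has worst-case rate $1/\varepsilon^2$ for stochastic experts [4].

## 5 Lower Bounds

The two examples below show that adding actions to the trajectories gains little, while cutting the links loses a factor of nearly $1/\varepsilon$. Both are POMDPs built from the standard combination lock. The learner has unlimited computation, and may output any randomized policy that depends on the observed history.

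**Theorem 2 (Actions and links)** *There is an absolute constant $c_0>0$ with the following property. Let $d,T,M$ be positive integers, let $0<\varepsilon\le1/24$, and suppose that $k=\lceil5\ln(2dT(M+1))\rceil\le T/2$. There is a two-action class $\Pi$, with $\log_2|\Pi^T|=dT$, such that the following holds. Suppose a learner makes at most $M$ rollouts and receives either*

*(a) $m\le c_0\,dT/(k\varepsilon)$ trajectories of $\pi_{\rm ref}$ together with their actions, or*

*(b) $m\le c_0\,dT/(k\varepsilon^2)$ states from $\mu_{\pi_{\rm ref},t}$ for each $t$, all independent.*

*Then for some POMDP and some $\pi_{\rm ref}\in\Pi^T$, the expected value of its output is at most $V(\pi_{\rm ref})-2\varepsilon$.*

For polynomial $M$ we have $k=O(\log(dT/\varepsilon))$. Part (a) then matches Theorem 1 up to this factor. Part (b) applies to the input that PSDP uses, even when the base distributions are exactly right.

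The examples share a frame. The actions are 0 and 1. The observations are the *contexts* $1,\dots,d$ and a blank, and $\Pi$ consists of all maps that send the blank to 0. The initial state contains a uniformly random context $x$, which never changes.

The first $Bk$ actions form $B=\lfloor T/(2k)\rfloor\ge T/(4k)$ blocks of length $k$. Rewards are zero before time $\lfloor T/2\rfloor$. At that time an *outcome* bit is fixed, and it is paid at each of the remaining steps, of which there are at least $T/2$.

For each context $x$ and block $j$, draw an independent uniform secret $\theta_{x,j}\in\{0,1\}^k$. The reference plays $\theta_{x,j}$ if it sees $x$ during block $j$, and plays 0 otherwise. It suffices to bound the learner's value on average over the secrets. We take $c_0=1/18432$.

### 5.1 Labeled trajectories

**Proof of (a).** With probability $8\varepsilon$, the initial state selects a uniformly random block $j$. The context $x$ is shown during that block only, and the outcome is 1 exactly when the actions in that block spell $\theta_{x,j}$. If no block is selected, all observations are blank and the outcome is 0. Thus $V(\pi_{\rm ref})\ge4\varepsilon$.

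Fix $(x,j)$. The probability that some given trajectory selects this pair is at most $8\varepsilon m/(dB)\le1/4$. Suppose none does. Then $\theta_{x,j}$ affects the learner only through the outcomes of rollouts with this pair, and each of these tests one word.

Append a test episode in which the output policy faces $(x,j)$, and consider the run in which every test of $\theta_{x,j}$ is answered with 0. This run is independent of $\theta_{x,j}$ and tries at most $M+1$ words. The true run coincides with it unless one of those words is $\theta_{x,j}$, which has probability at most $(M+1)2^{-k}\le1/4$.

So the output succeeds on each pair with probability at most $1/2$. Its expected value is at most $V(\pi_{\rm ref})/2\le V(\pi_{\rm ref})-2\varepsilon$. $\square$

### 5.2 Unlinked states

**Proof of (b).** Here the context is always shown. Put $\gamma=24\varepsilon\le1$ and $\beta=\gamma/\sqrt B$, so that $m\le dB/(8\gamma^2)$.

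The initial state contains a hidden table $\xi_j:\{0,1\}^k\to\mathbb R$ for each block, drawn afresh for each episode. The entries are independent Gaussians of variance 1. They have mean 0, except that $\xi_j(\theta_{x,j})$ has mean $\beta$. The state also records the actions taken. If $u_j$ is the word played in block $j$, the outcome is 1 exactly when $\sum_j\xi_j(u_j)>0$. All the noise is stored in the state, so repeating a rollout cannot average it away.

In a fresh episode, the block actions are chosen before anything about the tables is seen. Playing $\ell$ blocks correctly gives outcome 1 with probability $\Phi(\gamma\ell/B)$, where $\Phi$ is the standard normal distribution function. The reference achieves $\Phi(\gamma)\ge1/2+\gamma/3$.

Append one test episode of the output policy to the learner's run. Every simulated state descends from a *root*, which is either a supplied state or a fresh initial state. In a root, a block is *finished*, *open* or *untouched* according as all, some or none of its actions have been taken. Say that the learner *hits* $(x,j)$ if it completes block $j$ with the word $\theta_{x,j}$, below a root with context $x$ in which block $j$ is untouched. We show that the probability of any hit is at most $1/2$.

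Let $\mathrm P_1$ be the experiment in which the means in all untouched tables of all roots are set to 0. Coupled to use the same noise, it agrees with the true experiment up to and including the first hit. The probability of some hit is therefore the same in both.

Now fix $(x,j)$. Let $\mathrm P_0$ be obtained from $\mathrm P_1$ by also setting the mean of $\xi_j(\theta_{x,j})$ to 0 in every supplied state that has context $x$ and block $j$ open.

Under $\mathrm P_0$, consider any root with context $x$. If block $j$ is finished, it contributes an $\mathcal N(\beta,1)$ term whatever the secret. Otherwise its reachable entries, indexed by the remaining actions, are independent standard Gaussians. So the learner's actions are independent of $\theta_{x,j}$. Each rollout completes block $j$ at most once, and hence

$$\mathrm P_0(\text{hit }(x,j))\le(M+1)2^{-k}.$$

The likelihood ratio $\Lambda=d\mathrm P_1/d\mathrm P_0$ has one factor for each of the fewer than $mk$ supplied states in which block $j$ is open. The factor is $\exp(\beta\,\xi_j(\theta_{x,j})-\beta^2/2)$ if that state's context is $x$, and 1 otherwise. Given the secrets, these factors are independent. Thus

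$$\mathrm E_0\Lambda^2\le\left(1+\frac{e^{\beta^2}-1}{d}\right)^{mk}\le\exp\left(\frac{2mk\gamma^2}{dB}\right)\le e^{k/4}.$$

By Cauchy–Schwarz, the inequality $\ln2-1/4>2/5$, and the choice of $k$,

$$\mathrm P_1(\text{hit }(x,j))\le\sqrt{(M+1)e^{-2k/5}}\le\frac1{2dT}.$$

Summing over the $dB$ pairs bounds the probability of any hit by $1/2$.

In particular, the test episode has $\ell=0$ with probability at least $1/2$. Its outcome probability therefore falls short of the reference's by at least $\gamma/6$, and its value falls short by at least $\gamma/12=2\varepsilon$. $\square$
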